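# How Many Demonstrations Does Latent Deconfounding Need? An Entropy Threshold and a Safe Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

Gasse, Grasset, Gaudron and Oudeyer learn the causal model of a POMDP by fitting one latent model to online trajectories and to offline trajectories of a privileged expert. Their guarantees concern a fixed horizon and unlimited offline data. We ask how many offline trajectories the method needs before it actually removes the confounding. The answer is the exponential of the trajectory entropy. Take almost any POMDP with at least as many observations as states, almost any memoryless expert, the correct latent size, and comparable amounts of online and offline data. As the horizon $H$ grows, the estimator is consistent if and only if it receives at least $e^{(\eta-o(1))H}$ offline trajectories, where $\eta$ is their entropy rate. Below this threshold, adding the offline data makes a consistent estimator inconsistent. We also show that no safe method can always extract the full information in offline data before this scale. Finally, we give a method that is safe for every expert and every sample size. For finite-state experts it reaches the constraints of infinite offline data at rate $\log(nH)/(nH)$ from $n$ trajectories, and for fixed alphabets it tests a candidate model in polynomial time.

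## 1 Introduction

When we watch experts at work, we can explain a surprising decision in two ways. They may have seen something that we did not, or they may always act this way in this exact situation. Only the first explanation warns us that copying the decision may not reproduce its outcome. But if we never see the same situation twice, the second explanation is never contradicted.

This difficulty appears in model-based reinforcement learning (RL). Gasse et al. [1, 2] consider a learner in a Partially-Observable Markov Decision Process (POMDP) who holds its own trajectories (interventional data) and those of an expert who sees the hidden state (observational data). Naively pooling the two datasets gives a confounded model. Their *augmented* estimator instead fits an expert policy together with the dynamics. This policy may depend on the latent state, which accounts for confounding. It may also depend on the whole history, which covers every possible expert. We ask when the likelihood starts to use the first dependence rather than the second. We make three contributions.

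1. We show that the fitted policy moves the objective by at most $\log n$ per trajectory away from the naive one. We then locate the exact exponential sample size at which the augmented estimator becomes consistent (Section 3).
2. We show that, in the worst case, every safe method needs the same exponential scale to exclude the models that infinite observational data would exclude (Section 4.2).
3. We give a method that is safe for all experts, and that reaches those exclusions at a parametric rate whenever the expert happens to be finite-state (Sections 4.3 and 4.4).

## 2 Background

### 2.1 Notation

The action set $\mathcal A$ and the observation set $\mathcal O$ are finite. A history is $h_t=(o_0,a_0,\dots,o_t)$, a trajectory is $\tau=h_H$, and a *word* is a sequence of (action, next observation) pairs. Logarithms are natural. Constants $c,C>0$ never depend on the horizon or on the sample sizes.

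We compare laws by the Rényi divergence $R(p,r)=-2\log\sum_\tau\sqrt{p(\tau)r(\tau)}$, and we call the sum their *affinity*. For any positive function $f$ and any law $\nu$, the Cauchy–Schwarz and Jensen inequalities give
$$-\log\big(\mathbb E_r[f]\,\mathbb E_p[1/f]\big)\;\le\;R(p,r)\;\le\;\mathrm{KL}(\nu\|p)+\mathrm{KL}(\nu\|r).\tag{1}$$

### 2.2 POMDPs with a privileged expert

A model $m$ with $K$ latent states consists of tables $m(z_0)$, $m(z'|z,a)$ and $m(o|z)$. An *expert* is any policy $\pi(a_t|h_t,z_t)$. Together they produce the law
$$q_m^\pi(\tau)=\sum_{z_0,\dots,z_H}m(z_0)m(o_0|z_0)\prod_{t=0}^{H-1}\pi(a_t|h_t,z_t)\,m(z_{t+1}|z_t,a_t)\,m(o_{t+1}|z_{t+1}).$$
Deleting the factors $\pi$ gives the causal likelihood $q_m(\tau)$, which is the probability of the observations under $do(a_0,\dots,a_{H-1})$. We write $q_m(\tau|h_t)=q_m(\tau)/q_m(h_t)$. We write $q_m(w|b)$ for the causal likelihood of a word $w$ when the current state has law $b$.

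A model is *$\varepsilon$-mixing* if all its transition entries are at least $\varepsilon$. After one transition, every state then has probability in $[\varepsilon,1]$. Hence
$$q_m(w|b)\ge\varepsilon\,q_m(w|b')\qquad\text{for all }w,b,b'.\tag{2}$$

### 2.3 The augmented learning problem

The true model $m^\star$ has $K$ states. A smaller POMDP fits this convention once its states are split into identical copies. The learner has $k\ge1$ trajectories from the uniform policy $\sigma$, and $n$ trajectories $\tau_1,\dots,\tau_n$ from $p=q_{m^\star}^{\pi^\star}$, where $\pi^\star$ is an unknown expert. All trajectories are independent.

Let $L_{\rm int}(m)$ be the sum of $\log q_m(\tau)$ over the interventional data, and let
$$L_{\rm obs}(m)=\max_\pi\sum_{j}\log q_m^\pi(\tau_j),\qquad L_{\rm naive}(m)=\sum_j\log q_m(\tau_j).$$
Let $\mathcal M$ be a closed class of $K$-state models containing $m^\star$. The augmented estimator $\hat m$ is any maximizer of $L_{\rm int}+L_{\rm obs}$ over $\mathcal M$. When $\mathcal M$ contains all $K$-state models, this is problem (4) of [1], with the factors that do not involve $m$ removed. The baselines *naive* and *no obs* maximize $L_{\rm int}+L_{\rm naive}$ and $L_{\rm int}$ respectively.

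We use two per-step measures of quality:
$$\mathrm{err}(m)=\min\Big\{1,\tfrac1HR(q_{m^\star}^\sigma,q_m^\sigma)\Big\},\qquad \mathrm{gap}(m)=\min\Big\{1,\tfrac1H\min_\pi R(p,q_m^\pi)\Big\}.$$
The first vanishes exactly when $m$ has the correct causal likelihood. The second vanishes exactly when infinite observational data cannot exclude $m$. The following bound is standard.

**Lemma 1.** *With probability at least $1-\delta$, every $K$-state model satisfies*
$$L_{\rm int}(m)-L_{\rm int}(m^\star)\le-kH\,\mathrm{err}(m)+C\log(2kH)+2\log(1/\delta).$$

*Proof.* See Appendix A.1. ∎

In particular, the error of *no obs* tends to zero whenever $kH\to\infty$.

## 3 When does the augmented estimator deconfound?

### 3.1 The fitted expert can memorize

Let $N(\cdot)$ count occurrences in the observational data, and let $h_t^j,a_t^j$ be the histories and actions of $\tau_j$. The training loss of tabular behaviour cloning is
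$$\Delta=\sum_j\sum_{t<H}\log\frac{N(h_t^j)}{N(h_t^j,a_t^j)}.$$

**Proposition 1.** *For every dataset and every model, of any latent size,*
$$L_{\rm naive}(m)-\Delta\le L_{\rm obs}(m)\le L_{\rm naive}(m),\qquad\text{and}\qquad\Delta\le n\log n.$$

*Proof.* The upper bound holds because $\pi\le1$. For the lower bound, use the policy $N(h,a)/N(h)$. It ignores $z$, so it factors out of the sum over states. Finally $N(h_t^j,a_t^j)\ge N(h^j_{t+1})$, so the contribution of $\tau_j$ to $\Delta$ is at most $\log(N(h_0^j)/N(\tau_j))\le\log n$. ∎

Confounding at every step can shift the log-likelihood by order $H$ per trajectory, while the available correction is only $\log n$.

**Guiding example.** In the door problem of [1], an expert sees a light that tells which of two buttons opens a door. Suppose that a screen first shows $L$ irrelevant fair bits, while the expert idly presses button A. With probability at least $1-n^22^{-L}$, all my $n$ demonstrations reach the door with different histories. Then $\Delta=0$, and my augmented and naive objectives are the same function, whatever latent size I choose.

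### 3.2 The entropy threshold

We now fix $m^\star$ and an expert defined at all times, and let $H$ grow. We assume that $m^\star$ is $\varepsilon^\star$-mixing for some $\varepsilon^\star>0$, and we use two conditions.

- **(E) Entropy rate.** For some $\eta>0$, $\ \mathbb E_p|\log p(h_t)+\eta t|=o(t)$.
- **(C) Confounding.** There is a model $m'$, whose entries vanish wherever those of $m^\star$ do, with the following property. For small $\theta>0$, the model $m_\theta=(1-\theta)m^\star+\theta m'$ lies in $\mathcal M$ and the limit
$$J(\theta)=\lim_{t\to\infty}\frac1t\,\mathbb E_p\log\frac{q_{m_\theta}(h_t)}{q_{m^\star}(h_t)}$$
exists. Moreover $\limsup_{\theta\downarrow0}J(\theta)/\theta>0$.

Condition (C) says that the truth is not a stationary point of the naive objective.

**Theorem 1.** *Assume (E). Let $H,n\to\infty$ with $(\log n)/H\to\rho\in[0,\infty]$ and $k/n\to\lambda\in[0,\infty)$.*

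*(a) If $\rho\ge\eta$ and $\lambda>0$, then $\mathrm{err}(\hat m)\to0$ and $\mathrm{gap}(\hat m)\to0$ in probability.*

*(b) If $\rho<\eta$ and (C) holds, then for every $\varepsilon>0$ there is $c>0$ such that, with probability tending to one, every $\varepsilon$-mixing maximizer has $\mathrm{err}(\hat m)\ge c$.*

*(c) In case (b), suppose also that $K\ge2$, that the laws $m^\star(\cdot|z)$ on $\mathcal O$ are linearly independent, and that the transition matrix of each action under $m^\star$ is invertible. Then there is $c>0$ such that, with probability tending to one, every maximizer has $\mathrm{err}(\hat m)\ge c$.*

*Proof.* See Appendix A.2. ∎

The mechanism is that observed histories stop repeating near time $(\log n)/\eta$. Before that time the fitted policy must explain the expert's actions. After it, the policy memorizes them, and the data enter the objective as if they were interventions.

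The hypotheses are typical, so the threshold applies to the estimator exactly as defined in [1].

**Corollary 1.** *Let $2\le K\le|\mathcal O|$ and $|\mathcal A|\ge2$, and let $\mathcal M$ contain all $K$-state models. For Lebesgue-almost every model $m^\star$ and memoryless expert $\pi^\star(a|z)$, all the hypotheses on $m^\star$ and $\pi^\star$ in Theorem 1 hold. Thus, for $\lambda>0$,*
$$\mathrm{err}(\hat m)\to0\text{ in probability}\iff\rho\ge\eta.$$

*Proof.* See Appendix A.3. ∎

For instance, with $n=k=H^{10}$, *no obs* is consistent and the augmented estimator is not. Appendix A.3 contains an explicit case with two states, two actions and two observations.

**Guiding example.** Consider a *repeated door* $m_u$. At each step a fresh hidden light shows A, B or nothing, with probabilities $u,u,1-2u$. The door opens with probability $0.9$ if the button matches the light, and $0.1$ otherwise. The state is the pair (light, door). I see only the door, which starts closed. Either button opens it with causal probability $0.1+0.8u$.

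Suppose that an expert presses the indicated button with probability $y$, and presses uniformly when nothing is shown. The button is then uniform, and the door opens independently of it with probability
$$x=0.1+1.6uy.\tag{3}$$
Take $u=3/8$ and $y=1$, so the causal probability is $0.4$ and I observe $0.7$. I fit the class $u\in[0.01,0.49]$ with $k=3n$. If $\alpha=\rho/\eta<1$, my estimate of the causal probability converges to
$$\frac{3\cdot0.4+(1-\alpha)\cdot0.7}{3+(1-\alpha)}$$
(see the end of Appendix A.2). With polynomially many demonstrations this is $0.475$, exactly the naive answer.

## 4 Using observational data safely

### 4.1 Problem statement

In the asymptotic analysis of [1], observational data help by excluding models while keeping the true one. We want this property at finite $n$. A rule that maps observational data to a set $\mathcal C$ of models is *$\delta$-safe* if $\Pr(m^\star\in\mathcal C)\ge1-\delta$ for every true model and every expert. How quickly can a safe rule exclude the models with positive gap?

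### 4.2 A limit for every method

The repeated door has $4^H$ trajectories, so its trajectory entropy is at most $H\log4$.

**Theorem 2.** *Consider the repeated door family.*

*(a) For every $\kappa\in(0,1)$ there is $c>0$ such that the following holds as $H\to\infty$. For every $n\le4^{(1-\kappa)H}$ and every $\delta$-safe rule, some expert in $m^\star=m_{3/8}$ gives*
$$\mathrm{gap}(m_{1/4})\ge c\qquad\text{and}\qquad\Pr(m_{1/4}\in\mathcal C)\ge1-\delta-o(1).$$

*(b) Some $\delta$-safe rule has, for every expert and with probability at least $1-\delta$, $\ \mathrm{gap}(m)\le\frac{2}{\delta H}\log(1+4^H/n)$ for all $m\in\mathcal C$.*

*Proof.* See Appendix A.4. ∎

The worst-case threshold for full efficiency is therefore $4^{(1-o(1))H}$. Below it, we aim for safety with all experts and efficiency with simple ones.

### 4.3 Replacing the fitted expert by critics

Restricting the fitted policy prevents memorization, but the true model may then fail to explain an expert outside the restricted class. We restrict the tests applied to a model instead.

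A *critic* is a positive function $f$ of the trajectory. Its value in a model is the largest mean that any expert can give it:
$$V_m(f)=\max_\pi\sum_\tau q_m^\pi(\tau)f(\tau).$$
Given a finite family $\mathcal F$ of critics, we proceed in two steps.

**Screening.** Keep the set
$$\mathcal C=\Big\{m:\ \sum_{j}\log f(\tau_j)-n\log V_m(f)\le\log\frac{|\mathcal F|}{\delta}\ \text{ for all }f\in\mathcal F\Big\}.\tag{4}$$

**Learning.** Let $\tilde m$ maximize $L_{\rm int}$ over $\mathcal M\cap\mathcal C$, or over $\mathcal M$ if this set is empty.

### 4.4 Theoretical guarantees

Safety needs no assumption on the critics.

**Proposition 2.** *Rule (4) is $\delta$-safe. This remains true if each trajectory has its own expert, chosen in view of the previous trajectories.*

*Proof.* Successive conditioning gives $\mathbb E\prod_jf(\tau_j)\le V_{m^\star}(f)^n$. Apply Markov's inequality and a union bound. ∎

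Efficiency needs well-chosen critics. Call $p$ a *$W$-state law* if, for some probability tables $g$ on $W$ hidden states,
$$p(\tau)=\sum_{y_0,\dots,y_H}g(y_0,o_0)\prod_{t<H}g(a_t,o_{t+1},y_{t+1}|y_t).$$
An expert with $M$ memory states produces a $KM$-state law. Let $D$ be the total number of entries in the tables $m$ and $g$.

**Theorem 3.** *Fix $K,W,\mathcal A,\mathcal O$. For all $n,H\ge1$ there is a family $\mathcal F$, independent of the data, with $\log|\mathcal F|=O(D\log(2DnH))$ and the following properties.*

*(a) If $p$ is a $W$-state law, then with probability at least $1-\delta$ every $K$-state model in $\mathcal C$ satisfies*
$$\mathrm{gap}(m)\le\frac{2\log(|\mathcal F|/\delta)+10}{nH}.$$

*(b) One can construct $\mathcal F$, and decide whether a given $K$-state model lies in $\mathcal C$, in a number of arithmetic operations polynomial in $nH$. The degree depends on $K,W,|\mathcal A|,|\mathcal O|$.*

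*Proof.* See Appendix A.5. ∎

The theorem assumes no mixing, rank or coverage condition. It is informative even for a single long demonstration.

**Corollary 2.** *For every expert and every $n$, with probability at least $1-2\delta$,*
$$\mathrm{err}(\tilde m)\le\frac{C\log(2kH)+2\log(1/\delta)}{kH}.$$
*If $p$ is a $W$-state law, then with probability at least $1-3\delta$ the model $\tilde m$ also satisfies the bound of Theorem 3(a).*

*Proof.* When $m^\star\in\mathcal C$, we have $\tilde m\in\mathcal C$ and $L_{\rm int}(\tilde m)\ge L_{\rm int}(m^\star)$. Combine Proposition 2, Lemma 1 and Theorem 3. ∎

**Guiding example.** I again watch the repeated door open $70\%$ of the time. In a model with $u<3/8$, no expert opens it with conditional probability above $x=0.1+1.6u$. Take the critic with a factor $\sqrt{0.7/x}$ for each opening and $\sqrt{0.3/(1-x)}$ for each failure. Inequality (1) gives $\mathrm{gap}(m_u)\ge(0.7-x)^2$. At fixed $\delta$, screening therefore certifies, within this family, that the causal probability is at least $0.4-O(\sqrt{\log(2nH)/(nH)})$. The certificate is valid without my assuming that the expert is simple.

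## 5 Related work

The augmented estimator and the door problem come from Gasse et al. [1]. Their journal version [2] also states its guarantees for asymptotic offline data. Theorem 1 does not contradict a limit taken at fixed $H$; it determines when that limit applies. Zhang and Bareinboim [3] use observational bounds to restrict an online learner in dynamic treatment regimes, where the parameters are indexed by entire histories. Work on confounded off-policy evaluation [4, 5] obtains identification from rank or bridge conditions and restrictions on the behaviour policy.

Zhang and Jiang [6], Jajoo [7] and Luo et al. [8] prove exponential lower bounds for off-policy evaluation in POMDPs with a known, unconfounded logger and a history-dependent target or logger. The failure in Corollary 1 has a different cause. The true expert is memoryless, the online data already suffice, and the damage comes from fitting the policy. This is an incidental-parameter effect in the sense of Neyman and Scott [9]. The $\log n$ ceiling in Proposition 1 resembles the one for estimating mutual information [10]. We know of no earlier threshold result for this estimator.

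Testing against a convex set of laws goes back to Le Cam and Birgé [11], and our ratios $f/V_m(f)$ are e-variables [12]. Proposition 2 applies these ideas directly. The closest work to Theorem 3 is that of Kaido and Zhang [13], who build finite-sample confidence sets under unknown selection mechanisms. Their convex program has one variable per outcome, hence exponentially many here, and they leave the size of their sets under partial identification open. For POMDPs, Theorem 3 supplies both a contraction rate and a polynomial-time construction.

Our proofs also borrow likelihood bracketing [14], moment matching [15], the trimming of dynamic programs [16], the use of Kruskal's theorem for hidden Markov models [17, 18], and the analyticity argument of Han and Marcus [19].

## 6 Discussions

A likelihood that allows every expert can explain actions by memorizing them, and it does so until the observed histories repeat. Testing each model against the best that any expert could do avoids this failure without restricting the true expert.

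Our results have limitations. For an oversized latent space, Proposition 1 and Theorem 1(b) apply, but we do not bound the error of non-mixing maximizers. An implementation that shares policy parameters across histories is a different estimator, so we draw no conclusion about the experiments of [1]. A small gap does not imply a small causal error, since even infinite observational data may leave many models possible. Finally, the polynomial in Theorem 3 has a large degree. Proposition 2 also covers critics trained on a separate sample, which suggests a more practical variant.

## A Appendix

### A.1 Proof of Lemma 1

Let $D_0$ be the number of entries of a model. Set $\xi=1/(k(H+1))$ and $\zeta=e^{-H}/(4D_0(H+1)k^2)$. Round each entry of $m$ up to the set $\{\zeta e^{i\xi}:i=0,1,\dots\}$. This gives tables $\bar m$ with $m\le\bar m\le e^\xi(m+\zeta)$, and there are at most $(2kH)^C$ such tables.

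Each latent path uses $2H+2$ entries. The nonnegative function $q^\sigma_{m+\zeta}-q^\sigma_m$ therefore has total mass at most $(1+D_0\zeta)^{2H+2}-1\le e^{-H}/k^2$. By Cauchy–Schwarz,
$$A(\bar m):=\sum_\tau\sqrt{q^\sigma_{m^\star}q^\sigma_{\bar m}}\le e^{1/k}\Big(e^{-H\,\mathrm{err}(m)/2}+\frac{e^{-H/2}}k\Big)\le e^{2/k-H\,\mathrm{err}(m)/2}.$$
The mean of $\exp\frac12[L_{\rm int}(\bar m)-L_{\rm int}(m^\star)]$ is $A(\bar m)^k$. Apply Markov's inequality, take a union bound over $\bar m$, and use $L_{\rm int}(m)\le L_{\rm int}(\bar m)$. ∎

### A.2 Proof of Theorem 1

**Part (a).** Let $\hat p$ be the empirical law of the observational trajectories. Given $\tau_1$, the mean of $N(\tau_1)$ is at most $1+np(\tau_1)$. Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(\hat p\|p)=\mathbb E\log\frac{N(\tau_1)}{np(\tau_1)}\le\mathbb E_p\log\Big(1+\frac1{np(\tau)}\Big).\tag{5}$$
This is $o(H)$ by (E) and $\rho\ge\eta$. Next, (1) with $\nu=\hat p$ gives
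$$L_{\rm obs}(m)-\sum_j\log p(\tau_j)=n\,\mathrm{KL}(\hat p\|p)-n\min_\pi\mathrm{KL}(\hat p\|q_m^\pi)\le2n\,\mathrm{KL}(\hat p\|p)-nH\,\mathrm{gap}(m).$$
Also $L_{\rm obs}(m^\star)\ge\sum_j\log p(\tau_j)$. Comparing $\hat m$ with $m^\star$ and using Lemma 1, we obtain
$$kH\,\mathrm{err}(\hat m)+nH\,\mathrm{gap}(\hat m)\le o_P(nH).$$
This proves (a).

**Part (b), step 1: cutting the trajectories.** Put $\alpha=\rho/\eta<1$, $t=\lfloor\alpha H\rfloor$ and $N_j=N(h_t^j)$. Define
$$L_{>t}(m)=\sum_j\log q_m(\tau_j|h_t^j),\qquad\Psi=L_{\rm int}+L_{>t}.$$
For an $\varepsilon$-mixing model with finite $L_{\rm obs}(m)$, and any $\pi$, we claim that
$$\sum_j\log\frac{q_m^\pi(h_t^j)}{N_j}+n\log\varepsilon\;\le\;L_{\rm obs}(m)-L_{>t}(m)\;\le\;\sum_j\log\frac{N_j}n-n\log\varepsilon.\tag{6}$$

For the upper bound, take any policy $\pi'$ and bound its factors from time $t$ onward by one. By (2), $q_m^{\pi'}(\tau)\le q_m^{\pi'}(h_t)\,q_m(\tau|h_t)/\varepsilon$. The empirical law of the prefixes maximizes their likelihood, which gives the bound.

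For the lower bound, follow $\pi$ before time $t$ and the empirical policy from then on. As in Proposition 1, the later policy factors along $\tau_j$ multiply to at least $1/N_j$. Apply (2) again.

Now fix a mixing model $m\in\mathcal M$ and a policy $\pi$. Apply the upper bound in (6) to an $\varepsilon$-mixing maximizer $\hat m$, and the lower bound to $m$. We get
$$\Psi(\hat m)\ge\Psi(m)+\sum_j\log\frac{q_m^\pi(h_t^j)}{p(h_t^j)}-\sum_j\log\frac{N_j^2}{np(h_t^j)}-O(n).$$
Since $\mathbb E[N_j|h_t^j]\le1+np(h_t^j)$, Jensen's inequality gives
$$\mathbb E\Big(\log\frac{N_j^2}{np(h_t^j)}\Big)_+\le2\log2+2\,\mathbb E_p|\log(np(h_t))|.$$
This is $o(H)$, by (E) and $\log n-\eta t=o(H)$. Therefore
$$\Psi(\hat m)\ge\Psi(m)+\sum_j\log\frac{q_m^\pi(h_t^j)}{p(h_t^j)}-o_P(nH).\tag{7}$$

**Step 2: a first-order gain at a second-order cost.** Take $m=m_\theta$ with $\theta\le1/2$, and $\pi=\pi^\star$. The KL divergence from any row of $m^\star$ to the same row of $m_\theta$ is at most their $\chi^2$ divergence, which is $O(\theta^2)$. By the chain rule and data processing, the two models under any common policy have KL divergence at most $C\theta^2H$, on trajectories and on prefixes.

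By (C), the mean of $L_{>t}(m_\theta)-L_{>t}(m^\star)$ is $nH((1-\alpha)J(\theta)+o(1))$. All these log-ratios are $O(H)$ per trajectory, so their sums fluctuate by $O_P(H\sqrt{n+k})=o_P(nH)$. Thus (7) gives
$$\Psi(\hat m)-\Psi(m^\star)\ge nH\big[(1-\alpha)J(\theta)-C(1+\lambda)\theta^2\big]-o_P(nH).$$
By (C), we can fix $\theta$ so that the bracket equals some $2\gamma>0$. Lemma 1 bounds $L_{\rm int}(\hat m)-L_{\rm int}(m^\star)$ above by $o_P(nH)$. So, with probability tending to one, some $j$ has
$$\log\frac{q_{\hat m}(\tau_j|h_t^j)}{q_{m^\star}(\tau_j|h_t^j)}\ge\gamma H.\tag{8}$$

**Step 3: the error is visible under interventions.** Since $m^\star$ is mixing, each observation that it can emit has one-step probability at least some $\beta>0$. Choose $\ell$ with $\varepsilon\varepsilon^\star e^{\gamma\ell/2}\ge2$. Cut the suffix in (8) into words of length $\ell$. The remainder contributes at most $\ell\log(1/\beta)$. For large $H$, some full word $w$ therefore has conditional log-ratio at least $\gamma\ell/2$. Applying (2) to both models,
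$$q_{\hat m}(w|b)\ge2q_{m^\star}(w|b')\ge2\beta^\ell\qquad\text{for all }b,b'.$$
Under $\sigma$, after any past, the two laws of the next $\ell$ steps are thus at total variation distance at least $v=(\beta/|\mathcal A|)^\ell$. Their affinity is at most $\sqrt{1-v^2}$. Summing out the blocks from last to first gives $R(q_{m^\star}^\sigma,q_{\hat m}^\sigma)\ge v^2\lfloor H/\ell\rfloor$. This proves (b).

**Part (c).** We use a case of Kruskal's theorem [17]. Suppose that a three-way array is a sum of $K\ge2$ rank-one terms, and that its three factor matrices have independent columns. Then every decomposition into $K$ rank-one terms has the same terms.

Let $O$ and $T_a$ be the true emission and transition matrices, with columns summing to one. Start from a state law $b'$ and play $a$ three times. Conditioning on the middle state decomposes the law of the three observations, with factor matrices
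$$O\,\mathrm{diag}(T_ab')\,T_a^\top,\qquad O,\qquad OT_a.$$
All three have independent columns. Suppose that $m$, started from $b$, gives the same law. The columns of the last two factors are probability vectors, which fixes their scaling. So, after relabelling, $m$ has emission matrix $O$, and its transition matrix $T'_a$ satisfies $OT_a'=OT_a$. Hence $T_a'=T_a$.

Consider the compact set of triples $(m,b,b')$ in which $m$ has a transition entry at most $\varepsilon^\star/2$. On this set the two three-step laws under $\sigma$ always differ, so their affinity is bounded away from one. Summing out blocks as in step 3 gives $\mathrm{err}(m)\ge c$ for all such $m$ and all $H\ge3$. Every other model is $(\varepsilon^\star/2)$-mixing, and (b) covers it. ∎

**The repeated door.** Inequality (7) did not use (C). In the example of Section 3.2, $\Psi$ is a Bernoulli log-likelihood of $kH+n(H-t)$ outcomes, whose frequency converges to the displayed weighted mean. The model with this causal probability has $3/8\le u<0.49$, so by (3) some expert in it reproduces $p$. With this pair, the sum in (7) vanishes. Strict concavity of the Bernoulli log-likelihood gives the stated limit.

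### A.3 Proof of Corollary 1

Almost every model has positive entries and satisfies the rank conditions. It remains to check (E) and (C).

**Condition (E).** Under a memoryless expert, the state chain has positive transitions. Let $\bar p$ be the law of the word $w_t=(a_0,o_1,\dots,o_t)$ when this chain starts from its stationary law. This process is stationary and ergodic. The Shannon–McMillan theorem gives $\mathbb E_{\bar p}|\log\bar p(w_t)+\eta t|=o(t)$, and $\eta>0$ because emissions are positive.

We have $p(h_t)\le p(w_t)\le C\bar p(w_t)$, so the same convergence holds under $p$. Also $\mathbb E_p[\bar p(w_t)/p(h_t)]\le|\mathcal O|$. Together these bounds give $\mathbb E_p|\log p(h_t)-\log\bar p(w_t)|=O(1)$, and (E) follows.

**Analyticity.** For positive models $m,m^\star$ and any memoryless $\pi^\star$, we show that
$$\Lambda(m;m^\star,\pi^\star)=\lim_t\tfrac1t\,\mathbb E_p\log q_m(h_t)$$
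exists and is jointly real-analytic. In logarithmic coordinates, the causal filter of $m$ is updated by
$$F_{a,o}(x)_{z'}=\log\sum_zm(o|z')\,m(z'|z,a)\,e^{x_z}.$$
Work modulo constant vectors, with norm $\max_{z,z'}|x_z-x_{z'}|$. These maps send all real vectors into a closed real ball $\mathfrak B$ centred at $0$. On $\mathfrak B$ their Jacobians are stochastic matrices with entries bounded below. Their norms are therefore bounded away from one, also on complex vectors.

By continuity, there are $\kappa<1$ and $r>0$ such that the maps are holomorphic and $\kappa$-Lipschitz on the complex $r$-neighbourhood of $\mathfrak B$, for all complex $m$ near the given one. Restrict $m$ further, so that the maps change by less than $(1-\kappa)r$ on $\mathfrak B$. They then preserve this neighbourhood.

Let $\ell_m(w)$ be the log-probability of the last observation of $w$ given the rest, from a uniform initial state. It is a Lipschitz holomorphic function of the filter. If $w$ has length $t$ and $w'$ omits its first pair, contraction gives $|\ell_m(w)-\ell_m(w')|\le C\kappa^t$.

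For complex $(m^\star,\pi^\star)$ close enough to the given pair, $\bar p(w)$ is holomorphic and $\sum_w|\bar p(w)|\le C\kappa^{-t/2}$, because the absolute row sums of the tables are close to one. By stationarity,
$$\mathbb E_{\bar p}\,\ell_m(w_t)-\mathbb E_{\bar p}\,\ell_m(w_{t-1})=\sum_w\bar p(w)\big(\ell_m(w)-\ell_m(w')\big)=O(\kappa^{t/2}).$$
So $\mathbb E_{\bar p}\,\ell_m(w_t)$ converges uniformly to a holomorphic function.

At real parameters, the actual and stationary processes can be coupled to agree after a time of finite mean. By (2) and positivity, their expected log-likelihoods differ by $O(1)$. Taking Cesàro means identifies the limit with $\Lambda$.

It follows that $G(m^\star,\pi^\star)=\nabla_m\Lambda|_{m=m^\star}$ is analytic on a convex domain. Condition (C) holds wherever $G\ne0$. The zeros of a nonzero analytic function form a null set, so one example with $G\neq0$ suffices.

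**An example.** Let states, actions and observations be $\pm1$. The initial state is uniform, $z_{t+1}=a_tz_t$ with probability $3/4$, and $o_t=z_t$ with probability $0.55$. The expert plays $a_t=z_t$, so $p(o_s=1)=0.525$ for $s\ge1$. Let $m'$ differ from $m^\star$ only in always emitting $1$.

Put $\psi_s=\mathbf 1\{o_s=1\}/m^\star(o_s|z_s)-1\in[-1,11/9]$. The ratio $q_{m_\theta}(h_t)/q_{m^\star}(h_t)$ is the mean of $\prod_s(1+\theta\psi_s)$ under the causal posterior of the states. Let $P_s$ be the causal probability of $o_s=1$ given all the other observations in $h_t$. By Bayes' rule, $\psi_s$ has posterior mean $\mathbf 1\{o_s=1\}/P_s-1$. Jensen's inequality, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, give for $\theta\le1/2$
$$\log\frac{q_{m_\theta}(h_t)}{q_{m^\star}(h_t)}\ge\sum_{s=0}^t\Big[\theta\Big(\frac{\mathbf 1\{o_s=1\}}{P_s}-1\Big)-2\theta^2\Big].$$

The odds of $z_s$ given the other observations are the product of a forward and a backward factor. Each is obtained from $1$ by repeating three operations: multiply by $(11/9)^{\pm1}$, apply $x\mapsto(3x+1)/(x+3)$, and possibly invert. This cycle preserves $[4/5,5/4]$, since the extreme image is $201/163<5/4$. The odds are thus at most $25/16$, and $P_s\le0.45+0.1\cdot\frac{25}{41}<0.511$. Consequently $J(\theta)\ge0.02\theta-2\theta^2$, and $G\ne0$.

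For larger sets, duplicate states, actions and observations, dividing probabilities evenly among the copies. This leaves $J$ unchanged. ∎

### A.4 Proof of Theorem 2

**Part (a).** Put $t_0=\lceil(1-\kappa/2)H\rceil$, and fix an integer $d$ with $(1-\kappa)(d+1)<(1-\kappa/2)d$. Choose distinct $x_0,\dots,x_d\in[0.1,0.5]$. Lagrange interpolation gives reals $c_i$ such that $P(0.7)=\sum_ic_iP(x_i)$ for every polynomial $P$ of degree at most $d$. For small $\omega>0$,
$$\nu_0=\sum_i\Big(\omega c_i+\frac{1-\omega}{d+1}\Big)\delta_{x_i}\qquad\text{and}\qquad\nu_1=\omega\,\delta_{0.7}+\frac{1-\omega}{d+1}\sum_i\delta_{x_i}$$
are probability laws with the same first $d$ moments.

Set $x(h_t)=1/2$ for $t<t_0$. For all later histories, draw $x(h_t)$ independently from $\nu_0$, or independently from $\nu_1$. Let $p_x$ be the law in which the button is uniform and the door opens independently with probability $x(h_t)$. The current light is independent of $h_t$. So by (3), an expert realizes $p_x$ in $m_{1/4}$ in the first case, and in $m_{3/8}$ in the second.

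The probability of a dataset is a product over histories $h$ of polynomials in $x(h)$, of degree $N(h)$. If no history at time $t_0$ occurs more than $d$ times, its average is the same under $\nu_0$ and $\nu_1$. These histories are uniform on $4^{t_0}$ values, so the exceptional event has probability at most $n^{d+1}4^{-dt_0}=o(1)$. Safety at $m_{1/4}$ now implies that $\Pr(m_{1/4}\in\mathcal C)\ge1-\delta-o(1)$ on average under $\nu_1$.

Define a critic $f_x$ as a product over the steps with $x(h_t)=0.7$, with factor $1.2$ if the door opens and $0.8$ otherwise. In $m_{1/4}$ no expert opens the door with conditional probability above $1/2$, so $V_{m_{1/4}}(f_x)\le1$. A trajectory meets each history at most once, and $0.7/1.2+0.3/0.8=23/24$. Hence, under $\nu_1$,
$$\mathbb E_x\,\mathbb E_{p_x}[1/f_x]=(1-\omega/24)^{H-t_0}.$$
By Markov's inequality, $\mathbb E_{p_x}[1/f_x]\le(1-\omega/24)^{(H-t_0)/2}$ outside a set of $x$ of probability $o(1)$. For the remaining $x$ and large $H$, (1) gives $\mathrm{gap}(m_{1/4})\ge\kappa\omega/100$. At least one of these $x$ also has $\Pr(m_{1/4}\in\mathcal C)\ge1-\delta-o(1)$.

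**Part (b).** Put $s=\delta^{-1}\log(1+4^H/n)$, and keep $m$ when $\min_\pi\mathrm{KL}(\hat p\|q_m^\pi)\le s$. By (5) and the inequalities of Jensen and Markov, $\mathrm{KL}(\hat p\|p)\le s$ with probability at least $1-\delta$. On this event $m^\star$ is kept, and (1) gives $H\,\mathrm{gap}(m)\le2s$ for every kept model. ∎

### A.5 Proof of Theorem 3

Put $B=H+\log n$. Call a function *bounded* if its values lie in $[e^{-B},e^B]$. Let $g$ be tables representing $p$, and write $U_g(f)=\mathbb E_p[1/f]$.

**Step 1: a good critic exists.** The set $\{q_m^\pi\}_\pi$ is a polytope. Indeed, the probabilities $\mu(h_t,z,a)=\Pr(h_t,z_t=z,a_t=a)$ satisfy the linear equations
$$\sum_a\mu(h_0,z,a)=m(z)m(o_0|z),\qquad\sum_{a'}\mu((h_t,a,o),z',a')=\sum_z\mu(h_t,z,a)\,m(z'|z,a)\,m(o|z').$$
Every nonnegative solution comes from the policy $\pi(a|h,z)\propto\mu(h,z,a)$, and $q_m^\pi$ is linear in $\mu$.

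For a fixed law $r$, clip $\sqrt{p/r}$ to $[e^{-B},e^B]$, with any bounded value where $p=r=0$. The resulting $f$ satisfies $rf+p/f\le2\sqrt{pr}+e^{-B}(p+r)$ pointwise. The continuous function $\mathbb E_r[f]+\mathbb E_p[1/f]$ is convex in $f$ and linear in $r$, and both range over compact convex sets. The minimax theorem therefore gives a bounded $f^\star$ with
$$V_m(f^\star)+U_g(f^\star)\le2\big(e^{-H\,\mathrm{gap}(m)/2}+e^{-B}\big)\le2(1+1/n)\,e^{-H\,\mathrm{gap}(m)/2}.$$
By the AM–GM inequality,
$$V_m(f^\star)\,U_g(f^\star)\le e^{2/n-H\,\mathrm{gap}(m)}.\tag{9}$$

**Step 2: rounding the tables.** Put $\xi=1/(n(H+1))$ and $\zeta=e^{-2B}/(4nD(H+1))$. In $m$ and $g$, replace entries below $\zeta$ by zero, and round the others down to powers of $e^{-\xi}$. Every row of the resulting tables $\bar m,\bar g$ has mass in $[1/2,1]$. There are at most $(2DnH)^{O(D)}$ pairs of tables with such entries and row masses. Define $V_{\bar m}$ and $U_{\bar g}$ by the same path sums as before.

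Under any policy, a path uses a deleted entry with probability at most $(2H+2)D\zeta$. For bounded $f$, it follows that $V_m(f)\le e^{2/n}V_{\bar m}(f)+e^{-B}/(2n)$. Also $V_m(f)\ge e^{-B}$. The same argument applies to $U$, so
$$V_{\bar m}(f)\le V_m(f)\le e^{3/n}V_{\bar m}(f),\qquad U_{\bar g}(f)\le U_g(f)\le e^{3/n}U_{\bar g}(f).\tag{10}$$

**Step 3: computing a nearly optimal critic.** Fix $(\bar m,\bar g)$. To a bounded function $\varphi$ on words of length $s$ we attach a *profile* $(V_\varphi,U_\varphi)\in\mathbb R^K\times\mathbb R^W$. For $s=0$, $\varphi$ is a number, and we set $V_\varphi\equiv\varphi$ and $U_\varphi\equiv1/\varphi$. For $s\ge1$, let $\varphi_{ao}$ be the function obtained by fixing the first pair, and set
$$V_\varphi(z)=\max_a\sum_{z',o}\bar m(z'|z,a)\,\bar m(o|z')\,V_{\varphi_{ao}}(z'),\qquad U_\varphi(y)=\sum_{a,o,y'}\bar g(a,o,y'|y)\,U_{\varphi_{ao}}(y').\tag{11}$$
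A critic $f$ is a tuple $(f_o)_o$ of functions on words of length $H$, indexed by the first observation. Backward induction gives
$$V_{\bar m}(f)=\sum_{z,o}\bar m(z)\,\bar m(o|z)\,V_{f_o}(z),\qquad U_{\bar g}(f)=\sum_{y,o}\bar g(y,o)\,U_{f_o}(y).$$

All profile entries lie in $[4^{-H}e^{-B},e^B]$. Cut this interval into pieces of ratio $e^\xi$. This divides the profiles into at most $Q=(1+4B/\xi)^{K+W}$ cells.

Let $\mathcal L_0$ consist of the numbers $e^{-B+i\xi}$ in $[e^{-B},e^B]$. To build $\mathcal L_s$, form all functions whose restrictions $\varphi_{ao}$ lie in $\mathcal L_{s-1}$, and keep one from each occupied cell. The recursions (11) are monotone and positively homogeneous. By induction, every bounded $\varphi$ on words of length $s$ has a representative in $\mathcal L_s$ whose profile is at most $e^{(s+1)\xi}$ times its own, coordinate by coordinate.

Let $\hat f$ minimize $V_{\bar m}U_{\bar g}$ among the tuples with entries in $\mathcal L_H$. Then
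$$V_{\bar m}(\hat f)\,U_{\bar g}(\hat f)\le e^{2/n}\,V_{\bar m}(f^\star)\,U_{\bar g}(f^\star).$$
With (9) and (10), this gives
$$V_m(\hat f)\,U_g(\hat f)\le e^{10/n-H\,\mathrm{gap}(m)}.\tag{12}$$

Let $\mathcal F$ contain one such $\hat f$ for each pair $(\bar m,\bar g)$. Each layer examines at most $Q^{|\mathcal A||\mathcal O|}$ candidates, stored as pointers to the previous layer. Each critic is thus a layered graph of width at most $Q$. We read $f(\tau)$ by following one path. For any model $m$, we compute $V_m(f)$ by running (11) on this graph with $m$ in place of $\bar m$. This proves (b).

**Step 4: the statistical bound.** The mean of $\prod_j1/f(\tau_j)$ is $U_g(f)^n$. So, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\sum_j\log f(\tau_j)\ge-n\log U_g(f)-\log(|\mathcal F|/\delta).$$
On this event, take any $K$-state $m\in\mathcal C$ and the critic $\hat f$ of the pair $(\bar m,\bar g)$. By (4) and (12),
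$$2\log(|\mathcal F|/\delta)\ge-n\log\big(V_m(\hat f)\,U_g(\hat f)\big)\ge nH\,\mathrm{gap}(m)-10.$$
This proves (a). ∎
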